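# MINIMAX DRIFT ESTIMATION ON THE REAL LINE WITH AN UNBOUNDED DIFFUSION COEFFICIENT: THE MIXING RATE ENTERS THE EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the drift of a stationary scalar diffusion can be estimated on the whole line, for the squared $\mathbb L^2$-loss of the invariant law. The drift is Lipschitz and Hölder of order $s\ge1$. The diffusion coefficient has slope at most $\gamma$ and may be unbounded. The $\beta$-mixing coefficients are bounded by a multiple of $e^{-\theta t}$, and the other constants of the class are fixed and large enough. Put $p=\sqrt{8\theta}/\gamma$. For $p>2$ and $n$ observations with step $\Delta\le n^{-1/2}$, the minimax risk has order
$$(n\Delta)^{-\min\{2s/(2s+1),\ p/(p+3),\ (p-2)/p\}},$$
multiplied by $\log(n\Delta)$ exactly when $p=6$ or $p=6s$. For $p\le2$, no estimator is uniformly consistent. The lower bounds hold even for a continuous record and a known diffusion coefficient. The rate is attained by an estimator which uses neither $\theta$ nor $\gamma$, and only upper bounds for $s$ and for the size of the drift. We also prove that, for $p>2$ and any fixed orthonormal basis, the worst-case risk of the adaptive projection estimator of Comte and Genon-Catalot decreases more slowly than $(n\Delta)^{-1/2}$.

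*Key words and phrases.* Drift estimation. Heavy tails. Minimax lower bound. Non compact support. Spectral gap.

## 1. INTRODUCTION

On a compact set, the rate of nonparametric drift estimation is classical. A drift of smoothness $s$, observed at high frequency during a time $T$, is estimated with squared risk $T^{-2s/(2s+1)}$ (see Hoffmann, 1999, Kutoyants, 2004, Comte *et al.*, 2007). In these results, the speed of geometric mixing affects constants only. We show that on the whole line it can determine the exponent.

Let $(X_t)$ be a stationary solution of
$$dX_t=b(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=\eta,\tag{1}$$
with invariant density $\pi$, where $\eta$ is independent of the Wiener process $W$. The data are $(X_{i\Delta})_{1\le i\le n+1}$, with $0<\Delta\le1$, and we set $T=n\Delta$. The loss of an estimator $\hat b$ is $\|\hat b-b\|_\pi^2=\int_{\mathbb R}(\hat b-b)^2\pi$.

Comte and Genon-Catalot (2021), hereafter CGC, obtained risk bounds for this loss with neither a compact estimation set nor a bounded $\sigma$. They assume Lipschitz coefficients, geometric $\beta$-mixing, and a finite fourth moment (sixth for adaptation). Their estimators are least squares projections, restricted by a cutoff on the inverse Gram matrix. They leave rates and optimality as an open question. References to CGC use the numbering of the version dated November 8, 2018.

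Several related results are available. Dalalyan (2005) gives sharp asymptotics on the line for a loss weighted by $\pi^2$, which discounts the tails much more. Lower bounds for independent paths are proved by Denis *et al.* (2021) and Huang (2026). Ella-Mintsa (2026) gives upper bounds for estimating an unbounded $\sigma^2$ on non compact support. In regression with independent data, Comte and Genon-Catalot (2020) prove optimality on regularity spaces defined through the basis. Closest in spirit are Kohler *et al.* (2006, 2009), who recover the classical regression rate for an unbounded design under a moment condition, by smoothing more far from the origin. In model (1), however, the design and the mixing rate both depend on the function to be estimated. We know of no earlier minimax rate under the assumptions of CGC.

We give this rate for Hölder classes. It depends on the mixing rate $\theta$ and on the bound $\gamma$ for $|\sigma'|$ through the single number
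$$p=\frac{\sqrt{8\theta}}{\gamma}.\tag{2}$$
For $p>2$ and $T\ge2$, define
$$r_T=\begin{cases}T^{-2s/(2s+1)}&\text{if }p>6s,\\ T^{-2s/(2s+1)}\log T&\text{if }p=6s,\\ T^{-p/(p+3)}&\text{if }6<p<6s,\\ T^{-2/3}\log T&\text{if }p=6,\\ T^{-(p-2)/p}&\text{if }2<p<6.\end{cases}\tag{3}$$
On the classes of Section 2, with a large enough size constant, the minimax risk lies between $c\,r_T$ and $C(r_T+\Delta)$. Thus, when $n\Delta^2\le 1$, the classical rate holds if and only if $\theta>9s^2\gamma^2/2$. Below that threshold, more smoothness does not help.

The mechanism is that $\theta$ and $\gamma$ determine the heaviest tail which $\pi$ can have. Far in this tail, the noise is large and visits are rare. The main point of the lower bound is to build many drifts which all have this extremal tail and all mix at rate $\theta$, with no loss in $\theta$.

Section 2 introduces the classes and the extremal models. Section 3 contains the lower bounds, an estimator which attains the minimax rate, and a lower bound for the estimators of CGC. Section 4 applies the results to the hyperbolic diffusion, and Section 5 lists what remains open. All proofs are in Section 6.

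## 2. ASSUMPTIONS AND EXTREMAL MODELS

Fix $s\ge1$, $\gamma>0$, $\theta>0$ and $B\ge1$, and put $r=\lceil s\rceil-1$. Let $\mathcal D=\mathcal D(s,\gamma,\theta,B)$ be the set of pairs $(b,\sigma)$ satisfying the following conditions.

- **(H1)** $b,\sigma\in C^1(\mathbb R)$, $\sigma>0$, $|b(0)|\le B$, $|b'|\le B$, $\sigma(0)\le B$ and $|\sigma'|\le\gamma$.
- **(H2)** The scale density $\exp(-2\int_0^xb/\sigma^2)$ is integrable neither at $-\infty$ nor at $+\infty$. The function $\sigma^{-2}(x)\exp(2\int_0^xb/\sigma^2)$ is integrable, its normalization is $\pi$, and $\eta$ has density $\pi$.
- **(H3)** $\beta(t):=\int\|P_t(x,\cdot)-\pi\|_{TV}\,\pi(x)dx\le Be^{-\theta t}$ for all $t\ge0$.
- **(H4)** $\|\pi\|_\infty\le B$ and $\pi([-B,B])\ge1/2$.
- **(H5)** $b\in C^r(\mathbb R)$ and $|b^{(r)}(x)-b^{(r)}(y)|\le B|x-y|^{s-r}$ for all $x,y$.

Here $P_t$ is the transition kernel and $\|\nu\|_{TV}=\sup_E|\nu(E)|$. Conditions (H1)–(H4) are (A1)–(A5) of CGC with uniform constants and a normalization of the location. For $s=1$, (H5) adds nothing. No moment condition is imposed.

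We write $\mathcal Lf=\frac12\sigma^2f''+bf'$ and $\pi(f)=\int f\pi$. The letters $c,C$ denote positive constants which depend only on the fixed parameters, and never on $n$ or $\Delta$.

**Proposition 2.1.** *Under (H1)–(H4), $\pi(\{|x|\ge a\})\le Ca^{-p}$ for all $a>0$, with $p$ given by (2).*

This is the concentration property of Poincaré inequalities (Gromov and Milman, 1983), with the sharp exponent known from Li and Wang (2001). See Bobkov and Ledoux (2009) for weighted versions. We include a short proof.

Our lower bounds use the diffusion coefficient $\sigma_*(x)=\gamma\sqrt{1+x^2}$. We call $b_0$ a *reference drift with indices* $(q,\lambda)\in(0,\infty)^2$ if:

- $b_0$ is odd and $C^\infty$, and all its derivatives of order at least one are bounded;
- $(b_0,\sigma_*)$ has an invariant density $\pi_0(x)\asymp(1+|x|)^{-q-1}$;
- there is $V\in C^2(\mathbb R)$ with $V(0)=0$ such that $V'>0$ and $\frac12\sigma_*^2V''+b_0V'=-\lambda V$ on $(0,\infty)$.

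**Proposition 2.2.** *(i) The function*
$$b_*(x)=\frac{\gamma^2}{2}\Big[x-p\sqrt{1+x^2}\,\tanh\Big(\frac p2\operatorname{arsinh}x\Big)\Big]$$
*is a reference drift with indices $(p,\theta)$.*

*(ii) Let $b_0$ be a reference drift with indices $(q,\lambda)$. Let $g$ be an odd $C^1$ function with bounded derivative such that*
$$g\ge0\ \text{ on }(0,\infty),\qquad\int_0^\infty\frac{2g}{\sigma_*^2}\le1.\tag{4}$$
*Then $(b_0-g,\sigma_*)$ satisfies (H2), $e^{-1}\pi_0\le\pi\le e\,\pi_0$, and $\beta(t)\le2e^{-\lambda t}$ for all $t\geq0$.*

So the exponent of Proposition 2.1 is attained. For $B$ large, the fourth moment assumed by CGC is finite throughout $\mathcal D$ if and only if $\theta>2\gamma^2$. The sixth is finite throughout $\mathcal D$ if and only if $\theta>9\gamma^2/2$.

## 3. DRIFT ESTIMATION

### 3.1. Lower bounds

Let
$$\mathcal R_T=\inf_{\hat b}\ \sup_{b:\,(b,\sigma_*)\in\mathcal D}\mathbb E\|\hat b-b\|_\pi^2,$$
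where the infimum runs over all estimators based on $(X_t)_{0\le t\le T}$. By stationarity, $\mathcal R_{n\Delta}$ is a lower bound for the minimax risk over $\mathcal D$ from the discrete sample, whatever the value of $\Delta$.

**Theorem 3.1.** *There is $B_0=B_0(s,\gamma,\theta)$ such that, for $B\ge B_0$ and all $T\ge2$:*

1. *if $p>2$, then $\mathcal R_T\ge c\,r_T$;*
2. *if $p=2$, then $\mathcal R_T\ge c$;*
3. *if $p<2$, then $\mathcal R_T=+\infty$.*

For $s=1$, the threshold for the classical rate $T^{-2/3}$ is $\theta>9\gamma^2/2$. This is exactly the range in which the sixth moment condition of CGC holds for every member of the class.

The constants in the risk bounds of CGC depend on the model. One might therefore hope for faster rates at each fixed, very smooth drift. The next result excludes this.

**Theorem 3.2.** *Let $b_0$ be a reference drift with indices $(q,\lambda)$. Let $T_n\to\infty$, and let $\hat b_n$ be estimators based on $(X_t)_{t\le T_n}$. There is a $C^\infty$ odd function $g$, independent of $n$, bounded together with all its derivatives and satisfying (4), such that for $b=b_0-g$ and $\sigma=\sigma_*$,*
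$$\limsup_{n\to\infty}\ T_n^{q/(q+3)}\,\mathbb E\|\hat b_n-b\|_\pi^2>0.$$

### 3.2. Definition of the estimator

The estimator depends on $B$ and on an integer $d\ge r$. Put
$$Y_{i\Delta}=\frac{X_{(i+1)\Delta}-X_{i\Delta}}{\Delta},\qquad N=\lfloor n/3\rfloor,\qquad\tau=N\Delta.$$
Let $\Gamma_1(t)$ be the average of $t^2(X_{i\Delta})-2Y_{i\Delta}t(X_{i\Delta})$ over $1\le i\le N$. Let $\Gamma_2(t)$ be the same average over $2N<i\le3N$.

For $k\ge0$, let $A_k=\{x:2^k\le1+|x|<2^{k+1}\}$. For $j\ge0$, cut $A_k$ into $2^{j+1}$ intervals of length $2^{k-j}$, called cells. Let $\mathcal T_{k,j}$ be the set of functions which vanish outside $A_k$, are polynomials of degree at most $d$ on each cell, and are bounded by $3B2^k$. Define
$$\hat b_{k,j}=\arg\min_{t\in\mathcal T_{k,j}}\Gamma_1(t),\qquad\hat\jmath_k=\arg\min_{j\ge0}\Big\{\Gamma_2(\hat b_{k,j})+\frac{2^j4^k}{\tau}\Big\},\qquad\hat b=\sum_{k\ge0}\hat b_{k,\hat\jmath_k}.\tag{5}$$
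Ties are broken by the smallest $\mathbb L^2(dx)$-norm and the smallest index. The second minimum is attained because $\Gamma_2(\hat b_{k,j})$ is bounded in $j$.

Constrained least squares were used for drift estimation by Denis *et al.* (2021), and hold-out selection is classical (Györfi *et al.*, 2002). The penalty in (5) contains no constant to calibrate.

### 3.3. Risk bound

**Theorem 3.3.** *Let $p>2$, $d\ge r$, $\Delta\le1$ and $T=n\Delta\ge6$. Then the estimator (5) satisfies*
$$\sup_{(b,\sigma)\in\mathcal D}\mathbb E\|\hat b-b\|_\pi^2\le C\,(r_T+\Delta).$$

For $B\ge B_0$, the minimax rate is therefore $r_T$ whenever $\Delta=O(r_T)$. This covers the usual condition $n\Delta^2\le1$. Adaptation to $s\le d+1$, $\theta$ and $\gamma$ costs no logarithm.

**Remark 3.1.** The proof uses the value of $p$ only through Proposition 2.1. On a subclass where $\pi(\{|x|\ge a\})\le Ca^{-q}$ for some $q>2$, the same estimator attains (3) with $q$ in place of $p$, up to the term $\Delta$. Also, the bound $|\sigma'|\le\gamma$ enters only through $\sigma(x)\le C+\gamma|x|$. So a Lipschitz $\sigma$ with $\sigma(x)=o(|x|)$ gives the classical rate for every $\theta>0$. The slow rates require linear growth of $\sigma$.

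### 3.4. Projection estimators with a Gram matrix cutoff

Let $(\varphi_j)_{j\ge0}$ be any orthonormal system of $\mathbb L^2(\mathbb R,dx)$. Put $S_m=\operatorname{span}(\varphi_0,\dots,\varphi_{m-1})$ and
$$\widehat\Psi_m=\Big(\frac1n\sum_{i=1}^n\varphi_j(X_{i\Delta})\varphi_k(X_{i\Delta})\Big)_{0\le j,k<m}.$$

**Proposition 3.1.** *Let $b_0$ be a reference drift with indices $(q,\lambda)$, $q>2$, and let $\Lambda\ge1$. Let $\tilde b$ be an estimator which is almost surely either $0$ or an element of some $S_m$ with $\|\widehat\Psi_m^{-1}\|_{\rm op}\le\Lambda$, where $m$ may be random. There is a function $g$ as in Proposition 2.2 (ii) such that, with $\sigma=\sigma_*$,*
$$\max_{b\in\{b_0,\,b_0-g\}}\mathbb E\|\tilde b-b\|_\pi^2\ge c\,\Lambda^{-(q-2)/(q+1)}.$$
*The constant $c$ does not depend on the system $(\varphi_j)$. If $b_0=b_*$ and $B\ge B_0$, both models belong to $\mathcal D$.*

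Fix a basis, $p>2$ and $B\ge B_0$. The proposition has two consequences.

- The collection (16) of CGC imposes $\Lambda=O(\sqrt T)$. So the worst-case risk of their adaptive estimator over $\mathcal D$ is at least $cT^{-(p-2)/(2p+2)}$. This exponent is below $1/2$, and below the minimax exponent for every $s$ and $p$.
- Their truncation (12) imposes $\Lambda=O(T)$. Even with the best choice of $m$, the worst-case risk is at least $cT^{-(p-2)/(p+1)}$. This is polynomially larger than $r_T$ whenever $p<6s+2$.

These losses come from the cutoff, and no other fixed basis removes them.

## 4. THE HYPERBOLIC DIFFUSION

The first example simulated by CGC is
$$dX_t=-\vartheta X_tdt+\gamma\sqrt{1+X_t^2}\,dW_t,\qquad\vartheta=2,\quad\gamma^2=1/2.$$
Its invariant density is proportional to $(1+x^2)^{-1-\vartheta/\gamma^2}$. Taking $V(x)=x$ shows that $b_0(x)=-\vartheta x$ is a reference drift with indices $(1+2\vartheta/\gamma^2,\vartheta)=(9,2)$.

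Consider the perturbations $b_0-g$ of Proposition 2.2 (ii). They satisfy all the model assumptions of CGC, including the sixth moment condition. Our results give the following picture.

- No sequence of estimators has risk $o(T^{-3/4})$ at every bounded $C^\infty$ perturbation with bounded derivatives (Theorem 3.2).
- Among the perturbations lying in $\mathcal D(2,\gamma,2,B)$, the estimator (5) with $d\ge1$ has risk $O(T^{-3/4}+\Delta)$ (Remark 3.1).
- On that same set, for $B$ large, the adaptive estimator of CGC has worst-case risk at least $cT^{-7/20}$, for every fixed basis (Proposition 3.1 and its proof).

## 5. CONCLUDING REMARKS

Under Lipschitz and geometric mixing assumptions alone, the difficulty of drift estimation on the line is governed by $\theta/\gamma^2$. The mixing rate acts through the tail of the invariant law, rather than through an effective sample size.

Three points are left open. We do not claim that the term $\Delta$ in Theorem 3.3 is optimal when it dominates $r_T$; other methods are needed at low frequency (Gobet *et al.*, 2004). The estimator (5) requires the constant $B$. Finally, the lower bounds concern the loss $\|\cdot\|_\pi^2$, and we have not treated the empirical loss.

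## 6. PROOFS

### 6.1. Preliminary properties

A stationary scalar diffusion is time-reversible, so $(P_t)$ is a self-adjoint semigroup on $\mathbb L^2(\pi)$. Let $f$ be bounded with $\pi(f)=0$. By (H3), $\langle f,P_tf\rangle_\pi\le2B\|f\|_\infty^2e^{-\theta t}$ for all $t$. Hence the spectral measure of $f$ for $-\mathcal L$ gives no mass to $[0,\theta)$. By density,
$$\|P_tf\|_\pi\le e^{-\theta t}\|f\|_\pi\qquad\text{for all }f\in\mathbb L^2(\pi)\text{ with }\pi(f)=0.\tag{6}$$
This link between mixing and spectral gap is classical (see Roberts and Rosenthal, 1997).

Let $f\in C^2$ have a compactly supported derivative. By (6),
$$\langle f,f-P_tf\rangle_\pi\ge(1-e^{-\theta t})\operatorname{Var}_\pi f.$$
Divide by $t$, let $t\to0$, and use $\mathcal Lf=(\sigma^2\pi f')'/(2\pi)$. This gives
$$\theta\operatorname{Var}_\pi f\le\tfrac12\,\pi(\sigma^2f'^2).\tag{7}$$
By mollification, (7) holds for Lipschitz $f$ with compactly supported derivative.

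Set $\psi(h)=\min(h,h^s)$ and $z_k=2^{k(p+3)}/T$. For each $k\ge0$ with $2^{kp}\le T$, let $h_k$ be the largest number of the form $2^l$, $l\in\mathbb Z$, such that $h\psi(h)^2\le z_k$. Since $z_k\le2^{3k}$, we have
$$h_k\le2^k,\qquad2^{-2s-1}z_k\le h_k\psi(h_k)^2\le z_k.\tag{8}$$

**Lemma 6.1.** *For $p>2$ and $T\ge2$, $\displaystyle\sum_{k:\,2^{kp}\le T}2^{-kp}\psi(h_k)^2\asymp r_T$.*

*Proof.* By (8), $\psi(h_k)^2\asymp z_k^{2s/(2s+1)}$ if $z_k\le1$, and $\psi(h_k)^2\asymp z_k^{2/3}$ if $z_k>1$. The $k$-th term thus has order
$$T^{-\frac{2s}{2s+1}}\,2^{k\frac{6s-p}{2s+1}}\quad\text{if }2^k\le T^{\frac1{p+3}},\qquad\qquad T^{-\frac23}\,2^{k\frac{6-p}3}\quad\text{if }T^{\frac1{p+3}}<2^k\le T^{\frac1p}.$$
These are two geometric progressions, each with a number of terms of order $\log T$ for large $T$. At $2^k=1$, $T^{1/(p+3)}$ and $T^{1/p}$, their values are $T^{-2s/(2s+1)}$, $T^{-p/(p+3)}$ and $T^{-(p-2)/p}$. The first progression is constant exactly when $p=6s$, and the second exactly when $p=6$. Summing gives (3). $\square$

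### 6.2. Proof of Proposition 2.1

Let $\rho(x)=B+\gamma|x|$, so that $\sigma\le\rho$. Apply (7) to $f=\min(\rho,a)^{\kappa/2}$, where $a,\kappa>0$. Since $\gamma^2/8=\theta/p^2$,
$$\pi(f^2)-\pi(f)^2\le(\kappa/p)^2\,\pi(f^2\mathbf 1_{\rho<a}).\tag{9}$$
First take $\kappa=p/2$. By (9), (H4) and the Cauchy–Schwarz inequality,
$$\tfrac{\sqrt3}2\|f\|_\pi\le\pi(f)\le\rho(B)^{p/4}+\tfrac1{\sqrt2}\|f\|_\pi.$$
Letting $a\to\infty$ gives $\pi(\rho^{p/2})\le40\rho(B)^{p/2}$.

Now take $\kappa=p$. Then (9) reads $a^p\pi(\{\rho\ge a\})\le\pi(f)^2$, and $\pi(f)\le\pi(\rho^{p/2})\le C$. $\square$

### 6.3. Proof of Proposition 2.2

(i) In the variable $u=\operatorname{arsinh}x$, the generator of $(b_*,\sigma_*)$ is
$$\frac{\gamma^2}2\big[\partial_u^2-p\tanh(pu/2)\,\partial_u\big].$$
The invariant density of $u$ is therefore $(p/4)\cosh^{-2}(pu/2)$. This gives $\pi_0(x)\asymp(1+|x|)^{-p-1}$. The function $V=\sinh(pu/2)$ satisfies $\mathcal LV=-(\gamma^2p^2/8)V=-\theta V$.

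Finally, $b_*'$ is a polynomial in $\tanh u$, $\tanh(pu/2)$ and $1/\cosh u$. Such polynomials are bounded, and their set is stable under $d/dx=(\cosh u)^{-1}d/du$.

(ii) Put $G(x)=\int_0^{|x|}2g/\sigma_*^2\in[0,1]$. Then $\pi=\pi_0e^{-G}/\pi_0(e^{-G})$, which lies between $e^{-1}\pi_0$ and $e\pi_0$. The scale density is proportional to $1/(\sigma_*^2\pi)\asymp(1+|x|)^{q-1}$. So (H2) holds.

Let $\zeta$ be the first zero of $X$. On $(0,\infty)$ we have $\mathcal LV=-\lambda V-gV'\le-\lambda V$. Thus, for $x>0$, the process $e^{\lambda(t\wedge\zeta)}V(X_{t\wedge\zeta})$ is a nonnegative supermartingale. By symmetry, for all $x\ne0$,
$$\mathbb E_x\big[V(|X_t|)\mathbf 1_{\zeta>t}\big]\le e^{-\lambda t}V(|x|).$$
The event $\{\zeta>t\}$ is invariant under time reversal of the path on $[0,t]$. In the stationary regime, the inequality $1\le(y+y^{-1})/2$ therefore yields
$$\mathbb P(\zeta>t)\le\frac12\,\mathbb E\Big[\mathbf 1_{\zeta>t}\Big(\frac{V(|X_t|)}{V(|X_0|)}+\frac{V(|X_0|)}{V(|X_t|)}\Big)\Big]=\mathbb E\Big[\mathbf 1_{\zeta>t}\frac{V(|X_t|)}{V(|X_0|)}\Big]\le e^{-\lambda t}.\tag{10}$$

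We finish with a coupling, as for ordered Markov processes (Lund *et al.*, 1996). Let $|x'|\le|x|$, and run independent solutions $X,X'$ from $x,x'$ until $|X|=|X'|$. By continuity, this happens no later than the first zero $\zeta$ of $X$. From that time on, let $X'=\pm X$, with the sign which keeps $X'$ continuous. After $\zeta$, let $X'=X$.

The drift is odd and $\sigma_*$ is even. By the strong Markov property, $X'$ therefore has the law of the diffusion started at $x'$. Hence, for all $x,x'$,
$$\|P_t(x,\cdot)-P_t(x',\cdot)\|_{TV}\le\mathbb P_x(\zeta>t)+\mathbb P_{x'}(\zeta>t).$$
Integrating against $\pi\otimes\pi$ and using (10) gives $\beta(t)\le2e^{-\lambda t}$. $\square$

### 6.4. Proof of Theorem 3.1

We first describe a construction which serves for all the lower bounds. Let $b_0$ be a reference drift with indices $(q,\lambda)$. Fix a nonzero $C^\infty$ function $\phi$, supported in $(0,1)$, with $0\le\phi\le1$.

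Let $I_j=[x_j,x_j+\ell_j)$, $j\in J$, be disjoint intervals of $[0,\infty)$, finitely many of which meet any bounded set. Assume that
$$\ell_j\le1+x_j,\qquad\sum_{j\in J}\frac{\ell_j\psi(\ell_j)}{(1+x_j)^2}\le K.\tag{11}$$
Put $\epsilon=\min\{1,\gamma^2/(4K)\}$. Let $g_j$ be the odd function equal to $\epsilon\psi(\ell_j)\phi((x-x_j)/\ell_j)$ for $x\ge0$. For $\omega\in\{0,1\}^J$, set
$$b_\omega=b_0-\sum_j\omega_jg_j.$$
Since $\sigma_*^2(x)\ge\gamma^2(1+|x|)^2/2$, each $\sum_j\omega_jg_j$ satisfies (4).

The bound $\psi(h)\le h$ gives $|(\sum_j\omega_jg_j)'|\le\|\phi'\|_\infty$. The bound $\psi(h)\le h^s$ shows that the seminorm in (H5) of each one-sided bump is at most that of $\phi$. The supports are disjoint, so the seminorm of the sum is at most twice that of $\phi$.

Proposition 2.2 (ii) thus applies to every $b_\omega$. In particular, when $b_0=b_*$, all pairs $(b_\omega,\sigma_*)$ belong to $\mathcal D$ as soon as $B\ge B_0(s,\gamma,\theta)$. This $B_0$ depends neither on the intervals nor on $K$.

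Write $\mathbb P_\omega$ and $\pi_\omega$ for the law on $[0,T]$ and the invariant density. Let $\mu$ be the product of uniform laws on $\{0,1\}^J$. The next lemma is a version of Assouad's lemma.

**Lemma 6.2.** *Let $J'\subset J$ be finite, with*
$$T\ell_j\psi(\ell_j)^2\le(1+x_j)^{q+3}\qquad\text{for }j\in J'.\tag{12}$$
*Put $\Sigma=\sum_{j\in J'}\ell_j\psi(\ell_j)^2(1+x_j)^{-q-1}$. For every estimator $\hat b$ there is a measurable function $F$ on $\{0,1\}^J$ such that*
$$\mathbb E_\omega\|\hat b-b_\omega\|_{\pi_\omega}^2\ge F(\omega),\qquad0\le F\le C\Sigma,\qquad\int F\,d\mu\ge c\Sigma.$$
*The constants depend only on $b_0,\gamma,\phi$ and $K$.*

Take $b_0=b_*$, so that $q=p$.

*Case $p>2$.* For each $k$ with $2^{kp}\le T$, cut $[2^k-1,2^{k+1}-1)$ into intervals of length $h_k$. Let $J=J'$ index all these intervals. By (8), condition (12) and the first part of (11) hold.

Moreover $\psi(h_k)\le\max(1,z_k^{1/3})$. The sum in (11) is therefore at most
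$$\sum_{2^{kp}\le T}2^{-k}\psi(h_k)\le2+\sum_{2^{kp}\le T}(2^{kp}/T)^{1/3}\le2+\frac1{1-2^{-p/3}}=:K.$$
There are $2^k/h_k$ intervals at level $k$, so $\Sigma\asymp\sum_k2^{-kp}\psi(h_k)^2$. Lemmas 6.1 and 6.2 give the first assertion.

*Case $p\le2$.* Use the single interval $[M-1,2M-1)$, where $M^p\ge T$. Then (11) holds with $K=1$, (12) holds, and $\Sigma=M^{2-p}$. Thus $\mathcal R_T\ge cM^{2-p}$. This proves the second assertion, and letting $M\to\infty$ proves the third. $\square$

### 6.5. Proof of Lemma 6.2

Let $\hat\omega_j\in\{0,1\}$ minimize $\int_{I_j}(\hat b-b_0+\hat\omega_jg_j)^2\pi_0$. Put
$$a_j=\int_{I_j}g_j^2\pi_0\asymp\ell_j\psi(\ell_j)^2(1+x_j)^{-q-1}.$$
If $\hat\omega_j\ne\omega_j$, the triangle inequality gives $\int_{I_j}(\hat b-b_\omega)^2\pi_0\ge a_j/4$. Since $\pi_\omega\ge\pi_0/e$, the first two claims hold with
$$F(\omega)=\frac1{4e}\sum_{j\in J'}a_j\,\mathbb P_\omega(\hat\omega_j\ne\omega_j).$$
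The functions $(b_\omega-b_{\omega'})/\sigma_*$ are uniformly bounded. By Girsanov's theorem, the Kullback–Leibler divergence is
$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega'})=\int\pi_\omega\log\frac{\pi_\omega}{\pi_{\omega'}}+\frac T2\int\frac{(b_\omega-b_{\omega'})^2}{\sigma_*^2}\,\pi_\omega.$$
By dominated convergence, it tends to $0$ as $\omega'\to\omega$ coordinatewise. So $F$ is continuous, hence measurable.

Suppose now that $\omega$ and $\omega'$ differ only at one index $j\in J'$. The first term is at most $2$, by Proposition 2.2. The second is at most $CT\ell_j\psi(\ell_j)^2(1+x_j)^{-q-3}\le C$, by (12).

For any event $E$, the Bretagnolle–Huber inequality (Tsybakov, 2009, Section 2.4) states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$. Pairing $\omega$ with $\omega'$ gives $\int\mathbb P_\omega(\hat\omega_j\ne\omega_j)\,\mu(d\omega)\ge c$. The last claim follows. $\square$

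### 6.6. Proof of Theorem 3.2

We use one prior for all sample sizes, as in the individual lower bounds of Györfi *et al.* (2002, Chapter 3). Take $I_j=[j,j+1)$ for all $j\ge0$. Then (11) holds with $K=2$. Every $\sum_j\omega_jg_j$ is bounded, and so are all its derivatives.

For $T_n\ge1$, put $M_n=T_n^{1/(q+3)}$ and $J'=\{j:M_n\le1+j\le3M_n\}$. Then (12) holds, and $\Sigma\asymp M_n^{-q}$.

Let $F_n$ be given by Lemma 6.2. The functions $M_n^qF_n$ are uniformly bounded, and their $\mu$-integrals are at least $c$. By the reverse Fatou lemma,
$$\int\limsup_nM_n^qF_n\,d\mu\ge c.$$
Hence $\limsup_nM_n^qF_n(\omega)>0$ for some $\omega$. Take $g=\sum_j\omega_jg_j$. $\square$

### 6.7. Proof of Theorem 3.3

Since $n\ge T\ge6$, we have $T/5\le\tau\le T/3$ and $\tau\ge1$. Set
$$w_k=\pi(A_k)\le C2^{-kp},\qquad v_k=4^k/\tau.$$
On $A_k$ we have $|b|\le2B2^k$, so that
$$\|(\hat b-b)\mathbf 1_{A_k}\|_\pi^2\le25B^24^kw_k.\tag{13}$$
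As $p>2$, the total loss is bounded by a constant.

The two blocks of observations used in (5) are separated by a time $\tau$. By the Markov property, their joint law is within $\beta(\tau)$ of the product law in total variation. We may therefore assume that they are independent, at an additive cost $Ce^{-\theta\tau}\le C/T$.

For either block, write $\pi_N$ for the empirical law of its $N$ design points. Let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ be the associated scalar product and norm. We use the decomposition $Y_{i\Delta}=b(X_{i\Delta})+Z_{i\Delta}+R_{i\Delta}$ of Comte *et al.* (2007), where
$$Z_{i\Delta}=\frac1\Delta\int_{i\Delta}^{(i+1)\Delta}\sigma(X_t)dW_t,\qquad R_{i\Delta}=\frac1\Delta\int_{i\Delta}^{(i+1)\Delta}\big(b(X_t)-b(X_{i\Delta})\big)dt.$$

**Lemma 6.3.** *Let $f$ be a bounded deterministic function which vanishes outside $A_k$, and let $E\subset A_k$ be a Borel set. Then*
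$$\operatorname{Var}\pi_N(f)\le\frac C\tau\|f\|_\pi^2,\qquad\mathbb E\langle Z,f\rangle_N^2\le Cv_k\|f\|_\pi^2,\qquad\mathbb E\|R\mathbf 1_E\|_N^2\le C\Delta4^k\pi(E).\tag{14}$$
*If moreover $|f|\le6B2^k$, then*
$$U(f):=\frac{|\langle Z,f\rangle_N|+\big|\|f\|_N^2-\|f\|_\pi^2\big|}{(\|f\|_\pi^2+v_k)^{1/2}}\qquad\text{satisfies}\qquad\mathbb E\,U(f)^4\le Cv_k^2.\tag{15}$$

**Lemma 6.4.** *For all $k,j\ge0$,*
$$\mathbb E\|(\hat b_{k,j}-b)\mathbf 1_{A_k}\|_\pi^2\le C\big\{w_k\psi(2^{k-j})^2+2^jv_k+\Delta4^kw_k\big\}.\tag{16}$$

We show that (16) still holds with $\hat b$ on the left, for every $j$. Fix $k$ and $j$, and condition on the first block. Empirical quantities now refer to the second block. Put
$$u_l=\hat b_{k,l}-\hat b_{k,j},\qquad D=\|(b-\hat b_{k,j}+R)\mathbf 1_{A_k}\|_N^2.$$
For $l=\hat\jmath_k$, definition (5) gives
$$\|u_l\|_N^2+2^lv_k\le2^jv_k+2\langle Y-\hat b_{k,j},u_l\rangle_N\le2^jv_k+\tfrac12\|u_l\|_N^2+2D+2\langle Z,u_l\rangle_N.$$
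By the definition of $U$, it follows that
$$\tfrac12\|u_l\|_\pi^2+2^lv_k\le2^jv_k+2D+2U(u_l)\big(\|u_l\|_\pi^2+v_k\big)^{1/2}.$$
The last term is at most $\frac14(\|u_l\|_\pi^2+v_k)+4U(u_l)^2$. Consequently,
$$\tfrac14\|u_{\hat\jmath_k}\|_\pi^2\le(2^j+1)v_k+2D+\sum_{l\ge0}\big(4U(u_l)^2-2^lv_k\big)_+.$$
Use $(x-a)_+\le x^2/(4a)$ together with (15). The conditional expectation of the series is then at most $C\sum_l2^{-l}v_k\le Cv_k$. By (14), that of $D$ is at most $2\|(b-\hat b_{k,j})\mathbf 1_{A_k}\|_\pi^2+C\Delta4^kw_k$. With Lemma 6.4, we obtain
$$\mathbb E\|(\hat b-b)\mathbf 1_{A_k}\|_\pi^2\le C\inf_{j\ge0}\big\{w_k\psi(2^{k-j})^2+2^jv_k\big\}+C\Delta4^kw_k.\tag{17}$$

If $2^{kp}\le T$, choose $j$ such that $2^{k-j}=h_k$. By (8),
$$2^jv_k\le C2^{-kp}z_k/h_k\le C2^{-kp}\psi(h_k)^2.$$
If $2^{kp}>T$, use (13). Summing over $k$ yields
$$\mathbb E\|\hat b-b\|_\pi^2\le C\Big\{\sum_{2^{kp}\le T}2^{-kp}\psi(h_k)^2+T^{-(p-2)/p}+\Delta+\frac1T\Big\}.$$
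By Lemma 6.1 and (3), this is at most $C(r_T+\Delta)$. $\square$

### 6.8. Proof of Lemma 6.3

Put $\chi=e^{-\theta\Delta}$, so that $1-\chi\ge c\Delta$. By (6), the covariance of $f(X_{i\Delta})$ and $f(X_{(i+l)\Delta})$ is at most $\chi^l\|f\|_\pi^2$. This gives the first bound in (14).

The coefficients have linear growth. So, for $t\le1$ (Karatzas and Shreve, 1991, Problem 5.3.15),
$$\mathbb E_x(1+|X_t|)^4\le C(1+|x|)^4,\qquad\mathbb E_x(X_t-x)^2\le Ct(1+|x|)^2.\tag{18}$$
The second inequality and the Lipschitz property of $b$ give the third bound in (14).

Next, $\tau\langle Z,f\rangle_N$ is the terminal value of a continuous martingale with bracket $\sum_iQ_i$, where
$$Q_i=f^2(X_{i\Delta})\int_{i\Delta}^{(i+1)\Delta}\sigma^2(X_t)dt.$$
Let $\mathcal F_i$ be the past up to time $i\Delta$. By (18),
$$\mathbb E[Q_i\mid\mathcal F_i]\le C4^k\Delta f^2(X_{i\Delta}),\qquad\mathbb EQ_i^2\le C16^k\Delta^2\pi(f^4).\tag{19}$$
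This gives the second bound in (14).

Assume now that $|f|\le6B2^k$, so that $\pi(f^4)/\tau\le Cv_k\|f\|_\pi^2$. The variables $Q_i-\mathbb E[Q_i\mid\mathcal F_i]$ are orthogonal. The Burkholder–Davis–Gundy inequality and (19) then give
$$\mathbb E\langle Z,f\rangle_N^4\le\frac C{\tau^4}\Big\{\mathbb E\Big(\sum_i\mathbb E[Q_i\mid\mathcal F_i]\Big)^2+\sum_i\mathbb EQ_i^2\Big\}\le Cv_k^2\Big\{\mathbb E\|f\|_N^4+\frac{\pi(f^4)}\tau\Big\}.$$
By (14) applied to $f^2$, we have $\mathbb E\|f\|_N^4\le\|f\|_\pi^4+C\pi(f^4)/\tau$. Therefore
$$\mathbb E\langle Z,f\rangle_N^4\le Cv_k^2(\|f\|_\pi^2+v_k)^2.$$

It remains to bound the fourth moment of $\pi_N(H)$, where $H=f^2-\pi(f^2)$. Put $H_l=H\cdot P_{l\Delta}H$. By (6),
$$|\pi(H_l)|\le\chi^l\|H\|_\pi^2,\qquad\|H_l\|_\pi\le\chi^l\|H\|_\infty\|H\|_\pi.$$
Consider four ordered indices with successive gaps $l_1,l_2,l_3$. By reversibility, the expectation of the product of the four values of $H$ is $\langle H_{l_1},P_{l_2\Delta}H_{l_3}\rangle_\pi$. By (6) again, its modulus is at most
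$$\chi^{l_1+l_3}\|H\|_\pi^4+\chi^{l_1+l_2+l_3}\|H\|_\infty^2\|H\|_\pi^2.$$
Summing over the indices gives
$$\mathbb E\,\pi_N(H)^4\le C\Big(\frac{\|H\|_\pi^4}{\tau^2}+\frac{\|H\|_\infty^2\|H\|_\pi^2}{\tau^3}\Big)\le C\big(v_k^2\|f\|_\pi^4+v_k^3\|f\|_\pi^2\big).$$
This proves (15). $\square$

### 6.9. Proof of Lemma 6.4

The minimization defining $\hat b_{k,j}$ splits over the cells. Fix a cell $I$, of length $h=2^{k-j}$.

If $h\ge1$, let $t_I$ be the value of $b$ at the midpoint of $I$. If $h<1$, let $t_I$ be the Taylor polynomial of degree $r$ at that point. In both cases, $|b-t_I|\le B\psi(h)$ and $|t_I|\le3B2^k$ on $I$. So $t_I$ is admissible.

Put $u=(\hat b_{k,j}-t_I)\mathbf 1_I$ and $D_I=\|(b-t_I+R)\mathbf 1_I\|_N^2$. By minimality, $\|u\|_N^2\le2\langle Y-t_I,u\rangle_N$. Hence
$$\|u\|_N^2\le4D_I+4\langle Z,u\rangle_N.\tag{20}$$

We expand $u$ in two bases of the polynomials of degree at most $d$ on $I$, extended by zero outside $I$. The first, $(e_l)$, is orthonormal in $\mathbb L^2(I,\pi)$. The second, $(L_m)$, is the Lagrange basis at $d+1$ equally spaced interior points $y_m$. Then $|L_m|\le C$, with $C$ depending only on $d$, and
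$$u=\sum_l\alpha_le_l=\sum_mu(y_m)L_m,\qquad\sum_l\alpha_l^2=\|u\|_\pi^2,\qquad|u(y_m)|\le6B2^k.$$
Use one expansion for each factor of $u^2$. The Cauchy–Schwarz inequality gives
$$\langle Z,u\rangle_N\le\|u\|_\pi\,\xi_1,\qquad\|u\|_\pi^2-\|u\|_N^2=\sum_{l,m}\alpha_lu(y_m)(\pi-\pi_N)(e_lL_m)\le\|u\|_\pi\,\xi_2,$$
where
$$\xi_1^2=\sum_l\langle Z,e_l\rangle_N^2,\qquad\xi_2^2=36(d+1)B^24^k\sum_{l,m}\big[(\pi_N-\pi)(e_lL_m)\big]^2.$$
Since $\|e_lL_m\|_\pi\le C$, (14) yields $\mathbb E(\xi_1^2+\xi_2^2)\le Cv_k$. No lower bound on $\pi$ is needed here.

Combining these bounds with (20) gives $\|u\|_\pi^2\le4D_I+\|u\|_\pi(4\xi_1+\xi_2)$. Hence
$$\|u\|_\pi^2\le8D_I+(4\xi_1+\xi_2)^2.$$
By (14), $\mathbb ED_I\le C\pi(I)\{\psi(h)^2+\Delta4^k\}$. Add the approximation error $B^2\psi(h)^2\pi(I)$, and sum over the $2^{j+1}$ cells. This gives (16). $\square$

### 6.10. Proof of Proposition 3.1

Apply the construction of Section 6.4 to the single interval $I=[M-1,2M-1)$, with $M\ge1$ and $K=1$. Call $g$ the resulting odd bump, and put $E=I\cup(-I)$. Then
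$$\|g\|_{\pi_0}^2\asymp M^{2-q},\qquad\sup_E\pi_0\le CM^{-q-1}.$$
Put $\delta=1/(2e\Lambda)$. Choose $M=C'\Lambda^{1/(q+1)}$, with $C'$ so large that $4\sup_E\pi_0<\delta$.

Let $S$ be the union of $\{0\}$ and of those spaces $S_m$ on which $\|t\|_{\pi_0}^2\ge\delta\int t^2dx$ for all $t$. The spaces are nested, so $S$ is a linear space.

*Under both models, $\mathbb P(\tilde b\in S)\ge1/2$.* This is clear if $S$ contains every $S_m$. Otherwise, let $m_1$ be the first index for which the defining inequality fails. Pick $t\in S_{m_1}$ with $\int t^2dx=1$ and $\|t\|_{\pi_0}^2<\delta$.

Under either model $\pi\le e\pi_0$. By Markov's inequality, $n^{-1}\sum_it^2(X_{i\Delta})<1/\Lambda$ with probability at least $1/2$. On this event, the condition $\|\widehat\Psi_m^{-1}\|_{\rm op}\le\Lambda$ fails for every $m\ge m_1$. Hence $\tilde b\in S$.

*The distance from $g$ to $S$ in $\mathbb L^2(\pi_0)$ is at least $\|g\|_{\pi_0}/3$.* Suppose that some $t\in S$ satisfies $\|t-g\|_{\pi_0}<\|g\|_{\pi_0}/3$. Then $t\ne0$, and
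$$\|t\|_{\pi_0}\le\tfrac43\|g\|_{\pi_0}\le2\|t\mathbf 1_E\|_{\pi_0}.$$
It follows that $\|t\|_{\pi_0}^2\le4\sup_E\pi_0\int t^2dx<\delta\int t^2dx$. This contradicts $t\in S$.

Since $S$ is linear, one of $b_0$ and $b_0-g$ is at distance at least $\|g\|_{\pi_0}/6$ from $S$. For that drift, $\pi\ge\pi_0/e$ gives
$$\mathbb E\|\tilde b-b\|_\pi^2\ge\frac{\|g\|_{\pi_0}^2}{72e}\ge c\,\Lambda^{-(q-2)/(q+1)}.$$
Membership in $\mathcal D$ was checked in Section 6.4. $\square$
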